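# An amenability dichotomy for resample-smoothed Voronoi intensity estimators on unimodular homogeneous manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resample-smoothed Voronoi estimator thins a point pattern $m$ times with retention probability $p$ and averages the rescaled reciprocal cell sizes. It has been suggested that, in an infinite study region, a small $p$ is enough to remove its variance. We show that this depends on the geometry of the space. We work with stationary point processes on a non-compact Riemannian manifold that is homogeneous under a connected unimodular Lie group. If the group is non-amenable, a single thinning gives a mean absolute error $O(p^\theta)$ for some $\theta>0$. The bound is uniform over processes with a given intensity, bounded local second moments and covariances in a given $L^q$, $q<\infty$, however long their range of dependence. If the group is amenable, no choice of $p$ and $m$ gives such uniformity. The main step is a geometric theorem: on every non-amenable manifold of this kind, the operators that average over balls have exponentially decaying $L^2$ norm. For Poisson processes we also give an exact criterion for consistency with fixed $m$, and we prove that the variance tends to zero in the non-amenable case. In Euclidean space the conjectured monotonicity of the variance in $p$ holds for homogeneous Poisson processes and fails in general.

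## 1 Introduction

The Voronoi estimator of the intensity of a point process reports, at each location, the reciprocal size of the Voronoi cell covering that location. It requires only a distance and a reference measure, which makes it attractive outside Euclidean space. It is also noisy. In $\mathbb R^d$, rescaled cell sizes have a non-degenerate limit law, so more data do not remove the noise (Barr and Schoenberg 2010; Devroye et al. 2017; Gibbs and Chen 2018).

Moradi et al. (2018) proposed to average the estimator over $m$ independent $p$-thinnings. They proved that the result is unbiased for every stationary process on a unimodular homogeneous space, which leaves its fluctuations as the question of interest. Theorem 3 of their preprint asserts that, for fixed $m$ and a region of infinite size, the variance tends to zero as $p\to0$. Their Conjecture 1, read together with their simulations, says that harder thinning always lowers the variance. The first statement cannot hold in every space, since their Lemma 2 gives a variance that does not depend on $p$ for one thinning of a Poisson process on the line. It is then natural to ask in which spaces it does hold, and whether $p$ can be chosen without knowing the range of dependence.

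We show that the dividing line for the second question is amenability. On a non-amenable unimodular homogeneous manifold, one thinning is enough. Under moment and integrability conditions, the error is at most a power of $p$, with constants that do not depend on the range of dependence. For Poisson processes the variance does tend to zero there, and the Voronoi cells become asymptotically equal in size. On an amenable manifold, no pair $(p,m)$ works for all ranges of dependence.

Voronoi tessellations at low intensity have been studied on trees, hyperbolic spaces and other symmetric spaces (Bhupatiraju 2019; Budzinski et al. 2022; D'Achille et al. 2023; Frączyk et al. 2023; D'Achille and Thäle 2026). That work concerns local limits and mean values for independently placed points. Alishahi and Sharifitabar (2008) showed that cell sizes concentrate in $\mathbb R^d$ as $d\to\infty$. Biscio and Lavancier (2025) obtained convergence rates for tessellation-based intensity estimators whose tessellations are independent of the data.

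Our main tool concerns the operator $A_r$ that averages over balls of radius $r$. Non-amenability is classically equivalent to $\|A_r\|<1$, an idea going back to Kesten (1959). We need $\|A_r\|$ to decay exponentially. This does not follow by iteration, because the uniform distribution on a large ball is far from that of a random walk. It is in fact false for some invariant geodesic distances (Section 4.4). The decay is known for semisimple groups through the Kunze–Stein phenomenon (Cowling 1978). It is also known for non-amenable groups with the rapid decay property, whose Lie algebras are direct products of a semisimple algebra and one of polynomial growth (Chatterji et al. 2007). We prove it for all non-amenable connected unimodular Lie groups and all invariant Riemannian metrics. To our knowledge this is new.

The idea is Pythagoras' theorem. A non-amenable connected Lie group has a non-compact simple quotient. Steering a path sideways into that quotient at speed $\epsilon$ costs a proportion of order $\epsilon^2$ in length, but gains volume at an exponential rate of order $\epsilon$. Most of a large ball must therefore be spread thinly over the quotient.

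Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to particular spaces, and Section 5 contains a discussion. The proofs are in the Appendix.

## 2 Preliminaries

Throughout, $S$ is a non-compact connected Riemannian manifold with distance $d$ and volume $|\cdot|$. A connected unimodular Lie group $G$ acts transitively on $S$ by isometries, and the stabiliser $K$ of an origin $o$ is compact. We call $S$ a *unimodular homogeneous manifold*. Haar measure is normalised so that $g\mapsto go$ carries it to the volume.

Write $B(u,r)$ for an open ball and $v(r)=|B(o,r)|$. The function $v$ is continuous and increases strictly to infinity. By the Bishop–Gromov inequality, and by covering $B(o,r)$ with unit balls, there are constants $b,C$ such that
$$v(r+s)\le e^{bs}v(r),\qquad v(2r)\le Cv(r)^2,\qquad r\ge1,\ s\ge0. \tag{1}$$

We call $S$ *amenable* if $G$ is amenable. In that case, for each $R$ there is a compact $F\subset S$ whose $R$-neighbourhood $F^R$ satisfies
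$$0<|F^R|\le 2|F|. \tag{2}$$
Otherwise $G$ maps onto a non-compact simple Lie group with trivial centre. See Paterson (1988) for both facts.

### 2.1 Ball averages

Let $A_rf(u)=v(r)^{-1}\int_{B(u,r)}f$, and let $a(r)$ be the norm of $A_r$ on $L^2(S)$. We measure the overlap of balls by
$$\phi_r(x,z)=\frac{|B(x,r)\cap B(z,r)|}{v(r)},\qquad \omega(r)=\frac1{v(r)}\int_S\phi_r(o,z)^2\,dz .$$
The function $\phi_r(o,\cdot)=A_r\mathbf 1_{B(o,r)}$ has integral $v(r)$ and vanishes outside $B(o,2r)$. Hence
$$v(r)/v(2r)\le\omega(r)\le a(r)^2. \tag{3}$$

### 2.2 Stationary point processes and thinning

Let $X$ be a simple point process on $S$ whose law is $G$-invariant, with intensity $\rho\in(0,\infty)$. Write $N(A)$ for the number of its points in $A$. Its $p$-thinning $X_p$ keeps each point independently with probability $p$.

Unimodularity gives the mass transport principle: a measure $\mu$ on $S\times S$ that is invariant under the diagonal action satisfies $\mu(B\times S)=\mu(S\times B)$ (Benjamini and Schramm 2001; Last 2010). In particular, if $f\ge0$ is constructed equivariantly from $(X,X_p)$, then
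$$\mathbb E\sum_{x\in X\cap B}\int_Sf(x,u)\,du=|B|\;\mathbb E\sum_{x\in X}f(x,o). \tag{4}$$
For an equivariant score $h_x$ we define the Palm mean by $\mathbb E^0h=(\rho v(1))^{-1}\mathbb E\sum_{x\in X\cap B(o,1)}h_x$.

**Definition 1.** For $\rho,\kappa>0$ and $1\le q<\infty$, the class $\mathcal P(\rho,\kappa,q)$ consists of the stationary simple point processes with intensity $\rho$ such that $\mathbb EN(B(o,1))^2\le\kappa$ and, for every $\delta\in(0,1]$, the function
$$u\mapsto\operatorname{Cov}\big(N(B(o,\delta)),N(B(u,\delta))\big)$$
belongs to $L^q(S)$.

No bound is placed on the $L^q$ norm. Thus the last condition holds for every process with a finite range of dependence, however large that range is.

### 2.3 Voronoi intensity estimation

The Voronoi cell $\mathcal V_x(\mathbf x)$ of $x\in\mathbf x$ is the set of $u$ for which $B(u,d(u,x))$ contains no point of $\mathbf x$. Distinct cells overlap in a null set. Indeed, at almost every $u$ with $d(u,x)=d(u,y)$ the two distance functions have equal gradients, and this forces $x=y$.

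Let $X_p^1,\dots,X_p^m$ be conditionally independent $p$-thinnings of $X$, where $1\le m<\infty$. The estimator of Moradi et al. (2018), with study region $S$, is
$$\widehat\rho_{p,m}(u)=\frac1{mp}\sum_{i=1}^m\sum_{x\in X_p^i}\frac{\mathbf 1\{u\in\mathcal V_x(X_p^i)\}}{|\mathcal V_x(X_p^i)|}.$$
Its law does not depend on $u$. We write $\widehat\rho_{p,m}=\widehat\rho_{p,m}(o)$ and $\mathrm{MAE}_{p,m}=\mathbb E|\widehat\rho_{p,m}-\rho|$.

For $x\in X$, let $Y_x=p\rho\,|\mathcal V_x(X_p\cup\{x\})|$ be the normalised cell size. By (4), $\mathbb E^0Y\le1$, and for $\psi\ge0$ with $\psi(0)=0$,
$$\mathbb E\,\psi(\widehat\rho_{p,1}/\rho)=\mathbb E^0[Y\psi(1/Y)]. \tag{5}$$
This recovers the known unbiasedness. Together with convexity it also gives
$$\mathrm{MAE}_{p,m}\le\mathrm{MAE}_{p,1}=2\rho\,\mathbb E^0(1-Y)_+,\qquad
\operatorname{Var}\widehat\rho_{p,m}\le\operatorname{Var}\widehat\rho_{p,1}=\rho^2\big(\mathbb E^0[1/Y]-1\big). \tag{6}$$

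## 3 Resample-smoothing on homogeneous manifolds

### 3.1 Theoretical properties

#### 3.1.1 Estimation error

We first bound the error of one thinning by two quantities. One is the overlap $\omega$. The other is the relative fluctuation of counts in balls,
$$\eta(r)=\frac{\sqrt{\operatorname{Var}N(B(o,r))}}{\rho v(r)}.$$

**Lemma 1.** *Suppose that $\mathbb EN(B(o,1))^2\le\kappa$. Given $t\ge1$ and an integer $l\ge1$, define $R$ and $r_1$ by $p\rho v(R)=t$ and $p\rho v(r_1)=t/l$. Put $D=1/l+l\sup_{r\ge r_1}\eta(r)$. If $R\ge1$, then for all $m$,*
$$\frac{\mathrm{MAE}_{p,m}}{2\rho}\le e^{-t}+pt+t^2(D+D^2)+\frac{C\sqrt\kappa}{\rho}\,t^{3/2}\,\omega(R+1)^{1/2},$$
*where $C$ depends only on $S$.*

On a non-amenable space, the geometry makes both quantities small. This leads to the main result.

**Theorem 1.** *For a unimodular homogeneous manifold $S$, the following are equivalent.*

*(a) $S$ is non-amenable.*

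*(b) There are $c,C>0$ such that $a(r)\le Ce^{-cr}$ for all $r>0$.*

*(c) For each $q\in[1,\infty)$ there is $\theta>0$ with the following property. For all $\rho,\kappa>0$ there is $C$ such that*
$$\mathrm{MAE}_{p,m}\le Cp^\theta\quad\text{for all }X\in\mathcal P(\rho,\kappa,q),\ p\in(0,1],\ m\ge1 .$$

*(d) For all $\rho,\kappa,\epsilon>0$ there are $p$ and $m$ such that $\mathrm{MAE}_{p,m}\le\epsilon$ for every $X\in\mathcal P(\rho,\kappa,1)$ with a finite range of dependence.*

The difficult implication is from (a) to (b). It rests on the following statement, in which $\pi$ is a continuous homomorphism.

**Theorem 2.** *Let $G$ be a connected unimodular Lie group with a left-invariant Riemannian metric. Let $\pi$ map $G$ onto a non-compact simple Lie group $L$ with trivial centre. There are $c,C>0$ such that, for $r\ge1$, the image under $\pi$ of the uniform distribution on the ball of radius $r$ has density at most $Ce^{-cr}$ with respect to Haar measure on $L$.*

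#### 3.1.2 Variance

For Poisson processes more can be said. Thinning combined with averaging succeeds on every unimodular homogeneous manifold, and $\omega$ decides exactly when the averaging can be dropped.

**Theorem 3.** *Let $X$ be a Poisson process of constant intensity $\rho$ on a unimodular homogeneous manifold $S$.*

*(i) With $s=\min(1,p+1/m)$, we have $\mathrm{MAE}_{p,m}\le\rho\big(\sqrt{s(1+4\log(1/s))}+8s\big)$.*

*(ii) For fixed $m$, $\mathrm{MAE}_{p,m}\to0$ as $p\to0$ if and only if $\omega(r)\to0$ as $r\to\infty$.*

*(iii) If $S$ is non-amenable, there are $\theta,C>0$ such that, for all $m$ and all sufficiently small $p$,*
$$\operatorname{Var}\widehat\rho_{p,m}\le Cp^\theta\qquad\text{and}\qquad\mathbb E^0(Y-1)^2\le Cp^\theta .$$

In Euclidean space the variance has an exact expansion, which shows the contrast with (iii).

**Proposition 1.** *For a homogeneous Poisson process on $\mathbb R^d$ there are $w_j\ge0$, depending only on $d$, such that $0<\sum_jw_j<\infty$ and*
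$$\operatorname{Var}\widehat\rho_{p,m}=\rho^2\sum_{j\ge1}w_j\Big(\frac1m+\frac{m-1}m\,p^j\Big).$$
*Thus the variance is non-decreasing in $p$ and has a positive limit as $p\to0$. For a uniformly shifted lattice $\mathbb Z^d$, the variance is zero at $p=1$ and positive for every $p<1$.*

### 3.2 Choosing the smoothing parameters

On a non-amenable space, accuracy $\epsilon$ over $\mathcal P(\rho,\kappa,q)$ is achieved with $m=1$ and $p$ of order $\epsilon^{1/\theta}$. The range of dependence need not be known. On an amenable space, Theorem 1(d) fails, so any fixed choice of $p$ and $m$ is defeated by clustering on a sufficiently large scale. For Poisson data, Theorem 3(i) shows that taking $m$ of order $1/p$ gives consistency as $p\to0$ in both cases.

## 4 Examples

### 4.1 Spaces of polynomial growth

If $v$ grows polynomially, then $v(r)$ is comparable to a fixed power of $r$ for $r\ge1$ (Guivarc'h 1973). By (3), $\omega(r)$ stays away from zero. By Theorem 3(ii), no fixed $m$ gives consistency for Poisson data. This covers Euclidean spaces, cylinders and nilpotent groups.

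### 4.2 Hyperbolic spaces and positive definite matrices

Theorems 1(c) and 3(iii) apply to all symmetric spaces of non-compact type, including hyperbolic spaces.

Consider the space $\mathrm{SL}_n(\mathbb R)/\mathrm{SO}(n)$ of positive definite matrices with determinant one, where $n\ge3$. In unitary representations without invariant vectors, the matrix coefficients of $K$-invariant vectors decay exponentially in $d(o,go)$, at a rate depending only on $n$ (Oh 2002). The covariances in Definition 1 are such coefficients when $X$ is ergodic, so they lie in $L^q$ for some $q=q(n)$. On this space, Theorem 1(c) therefore holds uniformly over *all ergodic* processes with the given $\rho$ and $\kappa$.

### 4.3 A space of ellipses

The ellipses of unit area in the plane form the space $(\mathbb R^2\rtimes\mathrm{SL}_2(\mathbb R))/\mathrm{SO}(2)$. The group is unimodular and non-amenable, but it is not semisimple and does not have the rapid decay property. Theorems 1 and 3 apply to every invariant Riemannian metric on this space.

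### 4.4 A non-Riemannian distance

Theorem 1(b) needs the Riemannian hypothesis. Let $S'$ be an amenable unimodular homogeneous manifold of exponential growth, such as Sol. Scale it so that its volume function $v'$ makes $v'(r)e^{-2r}$ unbounded. Give $\mathbb H^2\times S'$ the sum of the two distances.

There are radii $r_j\to\infty$ with $v'(r_j-t)\le e^{-2t}v'(r_j)$ for $0\le t\le r_j$. Therefore
$$v(r_j)=2\pi\int_0^{r_j}v'(r_j-t)\sinh t\,dt\le Cv'(r_j).$$
Let $E\subset\mathbb H^2$ be a disc of diameter one, and let $F\subset S'$ satisfy (2) with $R=r_j$. On $E\times F$ we have
$$A_{r_j}\mathbf 1_{E\times F^R}\ge|E|\,v'(r_j-1)/v(r_j)\ge c>0 .$$
Hence $a(r_j)\ge c/\sqrt2$, although the space is non-amenable.

## 5 Discussion and future work

Thinning makes cells larger, but this helps only if different parts of a cell are bounded by different points. In $\mathbb R^d$ a rescaled cell has the same law at every intensity. On a non-amenable manifold, the balls that determine different parts of a large cell hardly overlap, and the cell size obeys a law of large numbers.

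Theorem 1(b) also has a consequence in harmonic analysis. On every non-amenable unimodular homogeneous manifold, the centred Hardy–Littlewood maximal operator is bounded on $L^q$ for $1<q<\infty$. To see this, note that $A_r$ is a contraction on $L^1$ and $L^\infty$, so its $L^q$ norm decays exponentially by interpolation. Then use $\sup_{r\ge1}A_r|f|\le e^b\sum_{j\ge1}A_j|f|$, and treat $r<1$ by the usual covering argument. For symmetric spaces this is due to Clerc and Stein (1974).

### 5.1 Future work and extensions

The results concern constant intensities and an unbounded study region, and the exponent $\theta$ is not explicit. Extending them to varying intensities would require control of the bias. We have also not determined which amenable manifolds of exponential growth satisfy the Poisson criterion $\omega(r)\to0$.

## References

Alishahi K, Sharifitabar M (2008) Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv Appl Probab* 40

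Barr CD, Schoenberg FP (2010) On the Voronoi estimator for the intensity of an inhomogeneous planar Poisson process. *Biometrika* 97

Benjamini I, Lyons R, Peres Y, Schramm O (1999) Group-invariant percolation on graphs. *Geom Funct Anal* 9

Benjamini I, Schramm O (2001) Percolation in the hyperbolic plane. *J Amer Math Soc* 14

Bhupatiraju S (2019) *The low-intensity limit of Bernoulli–Voronoi and Poisson–Voronoi measures*. PhD thesis, Indiana University

Biscio CAN, Lavancier F (2025) Nonparametric intensity estimation of spatial point processes by random forests. arXiv:2511.09307

Budzinski T, Curien N, Petri B (2022) On Cheeger constants of hyperbolic surfaces. arXiv:2207.00469

Chatterji I, Pittet C, Saloff-Coste L (2007) Connected Lie groups and property RD. *Duke Math J* 137

Clerc JL, Stein EM (1974) $L^p$-multipliers for noncompact symmetric spaces. *Proc Natl Acad Sci USA* 71

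Cowling M (1978) The Kunze–Stein phenomenon. *Ann Math* 107

D'Achille M, Curien N, Enriquez N, Lyons R, Ünel M (2023) Ideal Poisson–Voronoi tessellations on hyperbolic spaces. arXiv:2303.16831

D'Achille M, Thäle C (2026) Face volume densities of positive-intensity and ideal Poisson–Voronoi tessellations in hyperbolic spaces. arXiv:2606.26049

Devroye L, Györfi L, Lugosi G, Walk H (2017) On the measure of Voronoi cells. *J Appl Probab* 54

Dixmier J (1977) *C\*-algebras*. North-Holland

van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. *Duke Math J* 84

Frączyk M, Mellick S, Wilkens A (2023) Poisson–Voronoi tessellations and fixed price in higher rank. Preprint

Gibbs I, Chen L (2018) Asymptotic properties of random Voronoi cells with arbitrary underlying density. arXiv:1811.11670

Guivarc'h Y (1973) Croissance polynomiale et périodes des fonctions harmoniques. *Bull Soc Math France* 101

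Kemperman JHB (1964) On products of sets in a locally compact group. *Fund Math* 56

Kesten H (1959) Full Banach mean values on countable groups. *Math Scand* 7

Knapp AW (2002) *Lie Groups Beyond an Introduction*, 2nd edn. Birkhäuser

Last G (2010) Stationary random measures on homogeneous spaces. *J Theor Probab* 23

Last G, Peccati G, Schulte M (2016) Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probab Theory Relat Fields* 165

Moradi MM, Cronie O, Rubak E, Lachièze-Rey R, Mateu J, Baddeley A (2018) Resample-smoothing of Voronoi intensity estimators. arXiv:1807.02590, July 2018 version, whose numbering we use. Published in *Stat Comput* 29 (2019)

Nagel A, Stein EM, Wainger S (1985) Balls and metrics defined by vector fields I. *Acta Math* 155

Nevo A (1998) Spectral transfer and pointwise ergodic theorems for semi-simple Kazhdan groups. *Math Res Lett* 5

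Oh H (2002) Uniform pointwise bounds for matrix coefficients of unitary representations and applications to Kazhdan constants. *Duke Math J* 113

Paterson ALT (1988) *Amenability*. American Mathematical Society

Yomdin Y, Comte G (2004) *Tame Geometry with Application in Smooth Analysis*. Springer

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Put $\lambda=p\rho$. For $x\in X$ let $\mathcal V_x=\mathcal V_x(X_p\cup\{x\})$ and $Y'_x=\lambda|\mathcal V_x\cap B(x,R)|\le Y_x$. We estimate the conditional mean and variance of $Y_x'$ given $X$.

*The mean.* Let $\Delta(u)=p\sup_{r\le R}|N(B(u,r))-\rho v(r)|$. Counts and volumes are monotone in $r$. Comparing with the radii at which $\lambda v$ equals $t/l,2t/l,\dots,t$ gives $\|\Delta(o)\|_2\le tD$.

With $B_u=B(u,d(u,x))$ we have
$$\mathbb E[Y_x'\mid X]=\lambda\int_{B(x,R)}(1-p)^{N(B_u)}du,\qquad \lambda\int_{B(x,R)}e^{-\lambda|B_u|}du=1-e^{-t}.$$
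Since $|(1-p)^j-e^{-pj}|\le p$ for all integers $j\ge0$, the integrands differ by at most $p+\Delta(u)$. By (4),
$$\mathbb E^0\big|\mathbb E[Y'\mid X]-1\big|\le e^{-t}+pt+\mathbb E\big[pN(B(o,R))\Delta(o)\big]\le e^{-t}+pt+t^2(D+D^2),$$
where we used $pN(B(o,R))\le t+\Delta(o)$.

*The variance.* Given $X$, the indicators of $u\in\mathcal V_x$ and $w\in\mathcal V_x$ have covariance
$$(1-p)^{N(B_u\cup B_w)}\big(1-(1-p)^{N(B_u\cap B_w)}\big)\le pN(B_u\cap B_w).$$
Integrating over $u,w\in B(x,R)$ gives $\operatorname{Var}(Y_x'\mid X)\le t^2p\sum_{z\in X}\phi_R(x,z)^2$.

If $x\in B(o,1)$ and $z'\in B(z,1)$, then $\phi_R(x,z)\le e^b\phi_{R+1}(o,z')$ by (1). Averaging over $z'$ gives
$$\mathbb E^0\operatorname{Var}(Y'\mid X)\le\frac{Ct^2p}{\rho}\int\phi_{R+1}(o,z')^2\,\mathbb E\big[N(B(o,1))N(B(z',1))\big]dz'\le\frac{C\kappa t^3}{\rho^2}\,\omega(R+1).$$
The lemma follows from (6) and $(1-Y)_+\le|1-Y'|$. ∎

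### A.2 Proof of Theorem 1

Write $\|f\|_*$ for the norm of left convolution by $f$ on $L^2$ of a group. The set $\widetilde B_r=\{g:go\in B(o,r)\}$ is symmetric and bi-$K$-invariant. Right convolution by its indicator equals $v(r)A_r$ on right-$K$-invariant functions and vanishes on their orthogonal complement. By unimodularity, $\|\mathbf 1_{\widetilde B_r}\|_*=v(r)a(r)$.

**(a) implies (b).** Choose a left-invariant, right-$K$-invariant metric on $G$ for which $G\to S$ is a Riemannian submersion. Then $\widetilde B_r$ lies between the balls of radii $r$ and $r+C$ in $G$. By (1), it suffices to bound $\|\beta_r\|_*$, where $\beta_r$ is the uniform density on the ball of radius $r\ge1$ in $G$.

Take $\pi:G\to L$ as in Theorem 2, and let $\psi_r$ be the density of the image of $\beta_r$. We use Herz's majorisation argument. For $f\in L^2(G)$, let $\bar f(\ell)$ be the $L^2$ norm of $f$ on the fibre $\pi^{-1}(\ell)$. Minkowski's inequality gives $\overline{\beta_r*f}\le\psi_r*\bar f$, so $\|\beta_r\|_*\le\|\psi_r\|_*$.

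On a connected semisimple Lie group with finite centre, $\|\psi\|_*\le C_s\|\psi\|_s$ for $1\le s<2$ (Cowling 1978). Hence, by Theorem 2,
$$\|\beta_r\|_*\le C\|\psi_r\|_{3/2}\le C\|\psi_r\|_\infty^{1/3}\le Ce^{-cr}.$$

**(b) implies (c).** Constants may now depend on $\rho,\kappa,q$, but exponents depend only on $q$ and $S$. Let $\xi_\delta(u)=N(B(u,\delta))/v(\delta)$. Its covariance kernel $\Gamma$ is continuous and invariant, and $\Gamma(o,o)\le\kappa/v(\delta)^2$.

We use the tensor power argument of Nevo (1998). Fix an even integer $j\ge q/2$. The function $g\mapsto\Gamma(o,go)^j$ is continuous, positive definite and square integrable. By Godement's theorem (Dixmier 1977, Theorem 13.8.6), it is a diagonal matrix coefficient of the regular representation. So the average of $\Gamma^j$ over $B(o,r)^2$ is at most $\Gamma(o,o)^ja(r)^2$. Jensen's inequality gives
$$\operatorname{Var}\Big(\frac1{v(r)}\int_{B(o,r)}\xi_\delta\Big)\le\frac{\kappa}{v(\delta)^2}\,a(r)^{2/j}.$$

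The count $N(B(o,r))$ lies between the integrals of $\xi_\delta$ over $B(o,r-\delta)$ and $B(o,r+\delta)$. By (1) and (b), for $r\ge2$ and $\delta\le1$,
$$\eta(r)\le C\delta+C\delta^{-\dim S}e^{-cr/j}.$$
Take $\delta=e^{-c'r}$ with $c'$ small, and use $v(r)\le Ce^{br}$ and (3). We obtain $\gamma\in(0,1]$ such that $\eta(r)+\omega(r)\le Cv(r)^{-\gamma}$ for $r\ge2$.

For small $p$, apply Lemma 1 with $t=\log(1/p)$ and $l=\lceil p^{-\gamma/4}\rceil$. Then $v(r_1)\ge cp^{-1/2}$, so $D\le Cp^{\gamma/4}$ and $\omega(R+1)\le Cp^{\gamma}$. This gives (c) with $\theta=\gamma/5$. For $p$ bounded away from zero, use $\mathrm{MAE}_{p,m}\le2\rho$.

**(c) implies (d).** This is immediate.

**(d) implies (a).** We use random translates of a Følner set, as in Benjamini et al. (1999). Suppose that $S$ is amenable. Given $R$, choose $F$ as in (2). Let $\Pi$ be a Poisson process of intensity $1/|F|$ on $G$, and put $\Xi=\bigcup_{g\in\Pi}gF$. By unimodularity, $\mathbb P(u\notin\Xi)=e^{-1}$ for every $u$, and the event $E_R=\{\Xi\cap B(o,R)=\emptyset\}$ has probability at least $e^{-2}$.

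Let $X'$ and $X''$ be unit Poisson processes on $S$, independent of each other and of $\Pi$. Put $X=X'\cup(X''\cap\Xi)$. This process has a finite range of dependence. It belongs to $\mathcal P(\rho,\kappa,1)$ with $\rho=2-e^{-1}$ and $\kappa=2v(1)+4v(1)^2$, neither of which depends on $R$.

Fix $p$ and $m$. Let $Z_R$ be the estimator at $o$ computed from $X'$, with each cell replaced by its intersection with $B(o,R/4)$. Set $Z_R=\infty$ if some thinning of $X'$ has no point in that ball. On $E_R$, the truncated cells covering $o$ are the same for $X$ and $X'$ whenever $Z_R<\infty$. Hence $\widehat\rho_{p,m}\le Z_R$ on $E_R$, and by independence
$$\mathrm{MAE}_{p,m}\ge e^{-2}\,\mathbb E(\rho-Z_R)_+ .$$
As $R\to\infty$, $Z_R$ decreases to the estimator computed from $X'$, which has mean one. By monotone convergence and Jensen's inequality, the limit of the right side is at least $e^{-2}(\rho-1)$. This bound does not depend on $p$ or $m$, so (d) fails. ∎

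### A.3 Proof of Theorem 2

In this section $|g|$ is the distance from $g$ to the identity, $B(r)=\{g:|g|\le r\}$, and $v(r)$ is its volume. Inequality (1) holds in $G$ as well. Let $n=\dim G$, and let $E_1,\dots,E_n$ be an orthonormal basis of the Lie algebra $\mathfrak g$. The structure theory used below can be found in Knapp (2002).

Let $\mathsf N$ be the nilradical of $G$, with Lie algebra $\mathfrak n$. The quotient $Q=G/\mathsf N$ has a reductive Lie algebra. Quotient groups carry the quotient Riemannian metrics, and $|g|_Q$ is the length of the image of $g$ in $Q$.

We cut a path into a fixed number $k$ of pieces and compare volumes with Jacobians of the endpoint map. Such comparisons are in the spirit of Nagel et al. (1985) and Yomdin and Comte (2004). Step 3 bounds these Jacobians by the volume of a ball. Steps 4 and 5 gain an exponential factor for the Jacobian along the fibres of $\pi$. Step 6 converts this into a bound on the volumes of the fibres.

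#### Step 1: Reduction to a simply connected group

**Lemma 2.** *Let $Q$ be a simply connected Lie group with reductive Lie algebra, centre $Z$ and a left-invariant Riemannian metric. There is a compact set $U_0\subset Q$ such that, for $T\ge1$:*

*(i) $Z\cap B_Q(T)$ is covered by at most $CT^C$ translates of a fixed compact subset of $Z$;*

*(ii) $B_Q(T)$ is covered by at most $CT^C$ sets $U_0aU_0$ with $|a|\le T+C$.*

*Proof.* Take Iwasawa and Cartan decompositions $Q=K_0A_0N_0=K_0A_0K_0$, where $Z\subset K_0$ and $K_0/Z$ is compact. The group $K_0$ is the product of a compact group and a vector group, so it has polynomial growth.

The group $Q$ acts on $Q/A_0N_0\cong K_0$. The vector fields generating this action are $Z$-invariant, and hence bounded for a left-invariant metric on $K_0$. So an element of $Z\cap B_Q(T)$ lies within distance $CT$ of the identity in $K_0$. This proves (i).

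Every element of $B_Q(T)$ can be written as $uzau'$, with $u,u'$ in a fixed compact set, $z\in Z$ and $a\in A_0$. Since $\|\operatorname{Ad}a\|\le e^{CT}$, we have $|\log a|\le CT$, and then $|z|\le CT$. Now (ii) follows from (i) and a unit net in $A_0$, after discarding the sets that miss $B_Q(T)$. ∎

If $\mathsf N$ is not simply connected, its maximal compact subgroup is a non-trivial torus that is normal in $G$ and lies in $\ker\pi$. The preimage of an $r$-ball of the quotient by this torus lies between $B(r)$ and $B(r+C)$, so it suffices to prove the theorem for the quotient. Repeating if necessary, we may assume that $\mathsf N$ is simply connected.

Now write $G=\widetilde G/\Gamma_0$, with $\widetilde G$ the universal cover and $\widetilde{\mathsf N}$ its nilradical. As $\mathsf N$ is closed and simply connected, $\Gamma_0$ embeds as a discrete central subgroup of $\widetilde G/\widetilde{\mathsf N}$. By Lemma 2(i), the covering map is at most $Cr^C$-to-one on the $r$-ball of $\widetilde G$, which it maps onto $B(r)$. The density for $G$ is therefore at most $Cr^C$ times the density for $\widetilde G$.

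We thus assume from now on that $G$ is simply connected. By the Levi decomposition,
$$G=H\rtimes\widetilde L,\qquad Q=\widetilde L\times Q',$$
where $H$ is the identity component of $\ker\pi$, the group $\widetilde L$ covers $L$, and $Q'=H/\mathsf N$. We give $Q'$ the metric of the quotient $Q/\widetilde L$, so that $|g|_{Q'}\le|g|_Q$. Write $\mathfrak h$ and $\mathfrak l$ for the Lie algebras of $H$ and $\widetilde L$. Let $\alpha$ be the adjoint representation on $\mathfrak g/\mathfrak h\cong\mathfrak l$. We identify $\pi$ with $\alpha$.

By Ado's theorem, $G$ has a finite-dimensional representation $\tau$ with discrete kernel such that $d\tau(\mathfrak n)$ consists of nilpotent matrices.

#### Step 2: Jacobians and definable families

For a linear map $P$ onto a Euclidean space, put $\operatorname{Jac}P=\det(PP^\top)^{1/2}$. For $\mathbf g=(g_1,\dots,g_k)\in G^k$, let $x_0$ be the identity, let $x_i=g_1\cdots g_i$, and define
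$$P:\mathfrak g^{k+1}\to\mathfrak g,\qquad P(W_0,\dots,W_k)=\sum_{i=0}^k\operatorname{Ad}(x_i)W_i .$$
Let $\bar P$ be $P$ followed by the projection onto $\mathfrak g/\mathfrak h\cong\mathfrak h^\perp$. Set
$$J=\operatorname{Jac}P,\qquad J_L=\operatorname{Jac}\bar P,\qquad J_H=\operatorname{Jac}(P:\mathfrak h^{k+1}\to\mathfrak h).$$
Writing $P$ in block triangular form shows that
$$J/J_L=\operatorname{Jac}(P:\ker\bar P\to\mathfrak h)\ge J_H. \tag{7}$$
Since $\bar P\bar P^\top=I+\sum_{i\ge1}\alpha(x_i)\alpha(x_i)^\top$, we also have
$$J_L\ge\max_i\|\alpha(x_i)\|. \tag{8}$$

Below, $T\ge1$ and $M\ge e^T$. We call $\mathbf g$ *$M$-bounded* if $\|\operatorname{Ad}(g_i)^{\pm1}\|\le M$ for all $i$. **Constants $C_k,c_k$ may depend on $k$. All other constants are independent of $k$.**

We use two facts about a family of maps $\Phi_a:D_a\to\mathbb R^{j'}$, with $D_a\subset[-1,1]^j$, that is definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller 1996; Yomdin and Comte 2004). This includes any family that is polynomial in the parameters $a$ and in fixed analytic functions on the closed cube, with $D_a$ cut out by equations of the same kind.

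- **(F1)** The number of connected components of a fibre of $\Phi_a$ is bounded uniformly in $a$.
- **(F2)** If $\dim\Phi_a(D_a)\le n'$, there is a set $\Sigma_a\subset D_a$ that meets every component of every fibre. It is a finite union of $C^1$ manifolds of dimension at most $n'$, and its $n'$-dimensional volume is bounded uniformly in $a$.

Both follow from a cell decomposition of $\{(a,y,t):t\in D_a,\ \Phi_a(t)=y\}$. The fibre of each cell over $(a,y)$ is connected. Choosing one point of it definably gives $\Sigma_a$, and the Cauchy–Crofton formula bounds the volume.

#### Step 3: Jacobians are bounded by volumes

**Lemma 3.** *If $\mathbf g$ is $M$-bounded and $|g_i|_Q\le T$ for all $i$, then $J(\mathbf g)\le C_kM^Cv(kT)$.*

*Proof.* We first show that every $\mathbf g\in G^k$ satisfies
$$J(\mathbf g)\le C_k\,v\Big(n+\sum_i|g_i|\Big). \tag{9}$$
By the Cauchy–Binet formula, some $n$ of the vectors $\operatorname{Ad}(x_i)E_j$ have determinant at least $c_kJ$ in absolute value. For each of them, insert a factor $\exp(t_\nu E_j)$ after the first $i$ terms of the product $g_1\cdots g_k$. This defines a map $F:[-1,1]^n\to B(n+\sum|g_i|)$.

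Haar measure is right-invariant, so the Jacobian of $F$ is $\det(dF\,F^{-1})$. At $0$ it equals the chosen determinant, up to sign. It is a polynomial of bounded degree in the entries of the matrices $\operatorname{Ad}\exp(t_\nu E_j)$, so it belongs to a fixed finite-dimensional space of functions. Its $L^1$ norm is therefore at least $c_kJ$.

A point with non-zero Jacobian is isolated in its fibre of $\tau\circ F$. By (F1), with the matrices $\tau(g_i)$ as parameters, each fibre has at most $C_k$ such points. The area formula gives (9).

Now choose $g_i'$ with the same image in $Q$ as $g_i$ and with $|g_i'|\le T$. Write $g_i=g_i'\exp W_i$ with $W_i\in\mathfrak n$. The matrix $\operatorname{ad}W_i$ is the logarithm of the unipotent matrix $\operatorname{Ad}(g_i'^{-1}g_i)$, so its norm is at most $CM^C$.

The flag $\mathfrak g\supset\mathfrak n\supset[\mathfrak n,\mathfrak n]\supset\cdots$, given by the lower central series of $\mathfrak n$, is preserved by $\operatorname{Ad}G$ and lowered by $\operatorname{ad}\mathfrak n$. Hence $J(g_1'\exp W_1,\dots,g_k'\exp W_k)^2$ is a polynomial in $(\operatorname{ad}W_1,\dots,\operatorname{ad}W_k)$ of total degree at most $2n^2$, whatever the value of $k$. It follows that
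$$J(\mathbf g)\le C_kM^C\max_{W_i'\in\mathfrak n,\ |W_i'|\le1}J(g_1'\exp W_1',\dots,g_k'\exp W_k').$$
Apply (9) and (1). ∎

#### Step 4: Steering into the simple factor

This is the step that uses the Riemannian hypothesis. The device of steering one vector resembles Millionshchikov's method of rotations for Lyapunov exponents.

**Lemma 4.** *Let $y\in Q'$ satisfy $|y|_{Q'}\le T$, and let $0<\epsilon\le1$. There is $\ell\in\widetilde L$ such that*
$$|(\ell,y)|_Q\le(1+C\epsilon^2)T,\qquad\|\alpha(\ell)\|\ge ce^{\epsilon T},\qquad\|\operatorname{Ad}(\ell)^{\pm1}\|\le e^{CT}.$$

*Proof.* Parametrise a minimising geodesic to $y$ by $[0,T]$, and lift it horizontally to a path $(f(t),y(t))$ in $Q$. Its left-trivialised velocity $\xi(t)$ is orthogonal to $\mathfrak l$ and has norm at most one. The component $\zeta=f^{-1}\dot f\in\mathfrak l$ is bounded.

Let $\widetilde L=K_1A_1N_1$ be an Iwasawa decomposition. Let $w_0\neq0$ lie in the highest restricted root space, and choose $W_0$ in the Lie algebra of $A_1$ with $[W_0,w_0]=w_0$. Then $\operatorname{Ad}(A_1N_1)w_0=\mathbb R_{>0}\,w_0$. The compact set $\operatorname{Ad}(K_1)w_0$ therefore spans a non-zero ideal, which is all of $\mathfrak l$. As $\operatorname{Ad}f(T)$ has determinant one on $\mathfrak l$, some $w_1\in\operatorname{Ad}(K_1)w_0$ satisfies $|\operatorname{Ad}(f(T))w_1|\ge c$.

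Put $w(t)=\operatorname{Ad}(f(t)^{-1}f(T))w_1$, so that $\dot w=-[\zeta,w]$. By the Iwasawa decomposition, $w(t)$ is a positive multiple of $\operatorname{Ad}(k_1(t))w_0$ for a smooth path $k_1$ in $K_1$. The vector $W(t)=\operatorname{Ad}(k_1(t))W_0$ is bounded and satisfies $[W,w]=w$.

Replace the velocity $\xi$ by $\xi+\epsilon W$. The new path is $(\tilde f(t),y(t))$, where $\tilde f^{-1}\dot{\tilde f}=\zeta+\epsilon W$. Since $W\perp\xi$, its speed is at most $(1+C\epsilon^2)^{1/2}$. Moreover,
$$\frac{d}{dt}\operatorname{Ad}(\tilde f)w=\operatorname{Ad}(\tilde f)\big([\zeta+\epsilon W,w]-[\zeta,w]\big)=\epsilon\operatorname{Ad}(\tilde f)w .$$
So $\ell=\tilde f(T)$ satisfies $\operatorname{Ad}(\ell)w_1=e^{\epsilon T}\operatorname{Ad}(f(T))w_1$. The last bound holds because $\zeta+\epsilon W$ is bounded. ∎

#### Step 5: The exponential gain

**Lemma 5.** *There is $c_0>0$ such that $J(\mathbf g)\le C_kM^Ce^{-c_0kT}v(kT)$ whenever $\mathbf g\in H^k$ is $M$-bounded and $|g_i|_{Q'}\le T$ for all $i$.*

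*Proof.* For $g\in H$, the map $\operatorname{Ad}g-I$ takes values in $\mathfrak h$. Also
$$\operatorname{Ad}(x_i)W=W+\sum_{j=1}^i\operatorname{Ad}(x_{j-1})(\operatorname{Ad}g_j-I)W .$$
Thus $P$ is a map of norm at most $C_kM$ into $\mathfrak h^\perp\oplus\mathfrak h^{k+1}$, followed by $I\oplus P|_{\mathfrak h^{k+1}}$. This gives $J\le C_kM^nJ_H$, so it suffices to bound $J_H(\mathbf g)$.

Let $\ell_i$ be given by Lemma 4 for the image of $g_i$ in $Q'$. Let $U$ be the unit ball of $\widetilde L$. For $\mathbf u,\mathbf u'\in U^k$, put
$$\mathbf g^*=(g_1u_1\ell_1u_1',\dots,g_ku_k\ell_ku_k').$$
This tuple is $CM^C$-bounded. Since $\widetilde L$ and $Q'$ commute, its terms have $Q$-length at most $(1+C\epsilon^2)T+2$. By (7), (8), Lemma 3 and (1),
$$J_H(\mathbf g^*)\,\Big\|\prod_i\alpha(u_i\ell_iu_i')\Big\|\le J(\mathbf g^*)\le C_kM^Ce^{C\epsilon^2kT}v(kT). \tag{10}$$
We bound from below the supremum over $\mathbf u,\mathbf u'$ of each factor on the left.

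*The first factor.* Let $\Psi(\mathbf s)=J_H(g_1s_1,\dots,g_ks_k)^2$ for $\mathbf s\in\widetilde L^k$. This is a polynomial of degree at most $2nk$ in the entries of the $\operatorname{Ad}s_i$. So it is a linear functional of $\sigma(\mathbf s)$, where $\sigma$ is a finite-dimensional complex representation of $\widetilde L^k$ that does not depend on $\mathbf g$.

By complete reducibility and Burnside's theorem, the span of $\sigma(\widetilde L^k)$ is a direct sum of full matrix algebras. By analyticity it is already spanned by $\sigma(U^k)$. Each block of $\sigma(\boldsymbol\ell)$ has determinant one, because the group is connected and semisimple. Hence each block has an entry of modulus at least $c_k$.

Multiplying $\sigma(\boldsymbol\ell)$ on both sides by matrix units, we can therefore write the identity matrix as a linear combination of matrices $\sigma(\mathbf u\boldsymbol\ell\mathbf u')$, with coefficients of total modulus at most $C_k$. Applying the functional gives
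$$\sup_{\mathbf u,\mathbf u'}J_H(\mathbf g^*)\ge c_kJ_H(\mathbf g).$$

*The second factor.* If $D_1,D_2$ are non-zero matrices, then $D_1\alpha(u)D_2\ne0$ for some $u\in U$, by analyticity and the irreducibility of $\alpha$. Induction and compactness give
$$\sup_{\mathbf u,\mathbf u'}\Big\|\prod_i\alpha(u_i)D_i\alpha(u_i')\Big\|\ge c_k\prod_i\|D_i\|$$
for all matrices $D_i$. With $D_i=\alpha(\ell_i)$, the right side is at least $c_ke^{\epsilon kT}$.

*The product.* Use the Hilbert–Schmidt norm in the second factor. The squares of both factors then lie in fixed finite-dimensional spaces of analytic functions of $(\mathbf u,\mathbf u')$. A product of two non-zero analytic functions on a connected manifold cannot vanish on an open set. By compactness, the supremum of the product over $U^{2k}$ is at least $c_k$ times the product of the suprema. So (10) gives
$$J_H(\mathbf g)\le C_kM^Ce^{(C\epsilon^2-\epsilon)kT}v(kT).$$
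Choose $\epsilon$, independently of $k$, so that $C\epsilon^2\le\epsilon/2$. ∎

**Lemma 6.** *There is $c_1>0$ such that, under the hypotheses of Lemma 3,*
$$J(\mathbf g)/J_L(\mathbf g)\le C_kM^Ce^{-c_1kT}v(kT).$$

*Proof.* Write $x_i=y_is_i$ with $y_i\in H$ and $s_i\in\widetilde L$. Put $\Lambda=\max_i\|\operatorname{Ad}(s_i)^{\pm1}\|$. The image of $K_1$ in any finite-dimensional representation of $\widetilde L$ is compact. The Cartan decomposition and (8) therefore give $\Lambda\le CJ_L(\mathbf g)^C$.

The tuple $\mathbf h$ with terms $h_i=y_{i-1}^{-1}y_i=s_{i-1}g_is_i^{-1}$ lies in $H^k$. It is $\Lambda^2M$-bounded and has the same images in $Q'$ as $\mathbf g$. Comparing the matrices $PP^\top$ term by term gives $J(\mathbf g)\le\Lambda^nJ(\mathbf h)$. By Lemma 5, for some $C_1\ge1$,
$$J(\mathbf g)\le C_kM^CJ_L(\mathbf g)^{C_1}e^{-c_0kT}v(kT).$$
Take the geometric mean of this bound and that of Lemma 3, with weights $1/C_1$ and $1-1/C_1$. This proves the lemma with $c_1=c_0/C_1$. ∎

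#### Step 6: Volumes of fibres

Lift the covering of Lemma 2(ii) to $G$. Every $g\in B(T)$ can then be written as $g=u\,a\,u'\exp W$, where

- $u$ and $u'$ lie in a fixed compact set;
- $a$ belongs to a set of at most $CT^C$ elements of $B(T+C)$;
- $W\in\mathfrak n$ and $|\exp W|\le2T+C$.

Since $d\tau(W)$ is the logarithm of the unipotent matrix $\tau(\exp W)$, and $d\tau$ is injective, we have $|W|\le e^{CT}$.

The compact set lies in the range of a fixed finite product of factors $\exp(t_\nu E_j)$ with $t_\nu\in[-1,1]$. Parametrise $u$ and $u'$ by this product, and $W$ by $e^{CT}$ times a cube in $\mathfrak n$.

Let $r=kT$. Since $B(r)=B(T)^k$, the ball $B(r)$ is covered by the images of at most $(CT^C)^k$ maps
$$F(t)=g_1(t)\cdots g_k(t),$$
each defined on a cube whose dimension depends only on $k$. For every $t$, the tuple $\mathbf g(t)$ is $e^{CT}$-bounded, and $|g_i(t)|_Q\le T+C$. Also $\|dg_i\,g_i^{-1}\|\le e^{CT}$. These bounds hold because $\operatorname{Ad}\exp W$ and the trivialised derivative of $\exp$ are polynomial in $W\in\mathfrak n$. The chain rule gives
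$$dF\,F^{-1}=P\circ(dg_1\,g_1^{-1},\dots,dg_k\,g_k^{-1},0).$$

Put $n'=\dim H$, and measure volumes with the right-invariant metric on $G$. By (7) and Lemma 6, $F$ expands $n'$-dimensional volume on $\ker d(\pi\circ F)$ by a factor of at most
$$C_ke^{CT}J/J_L\le C_ke^{CT}e^{-c_1r}v(r). \tag{11}$$

Fix $\ell\in L$, and restrict $\tau\circ F$ to $\{t:\alpha(F(t))=\ell\}$. These maps belong to a single definable family. Its parameters are the matrices $\tau(a_i)$, $\alpha(a_i)$ and $\ell$, and the scalar $e^{CT}$. The dependence on the scalar is polynomial because $d\tau(\mathfrak n)$ consists of nilpotent matrices. The image lies in $\tau(\pi^{-1}(\ell))$, so it has dimension at most $n'$.

Let $\Sigma$ be given by (F2). As $\ker\tau$ is discrete, $F$ is constant on each component of a fibre of $\tau\circ F$. Hence $F(\Sigma)$ is the whole intersection of the image of $F$ with $\pi^{-1}(\ell)$. The tangent spaces of $\Sigma$ lie in $\ker d(\pi\circ F)$. By (11) and the area formula,
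$$\operatorname{vol}_{n'}\big(B(r)\cap\pi^{-1}(\ell)\big)\le C_k\,r^{Ck}\,e^{Cr/k}\,e^{-c_1r}\,v(r),\qquad r\ge k .$$

For the right-invariant metrics, $\pi$ is a Riemannian submersion. So the left side, divided by $v(r)$, is the density in the theorem. Since $C$ and $c_1$ do not depend on $k$, we may fix $k$ with $C/k\le c_1/2$. This proves the theorem for $r\ge k$. For $1\le r\le k$, use $B(r)\subset B(k)$. ∎

### A.4 Proof of Theorem 3

Put $\lambda=p\rho$. By the Mecke formula, the Palm law of $Y$ is that of $\lambda|\mathcal V_o(X_p\cup\{o\})|$, and we drop the superscript $0$. Write $B_u=B(u,d(u,o))$. The map $u\mapsto\lambda|B_u|$ carries $\lambda\,du$ to Lebesgue measure on $(0,\infty)$. Hence $\mathbb EY=1$ and
$$\mathbb EY^3\le\int_{(0,\infty)^3}e^{-\max(s_1,s_2,s_3)}ds=6 .$$
So $\mathbb E|Y-1|^3\le7$. By the Cauchy–Schwarz inequality and (6),
$$(\operatorname{Var}Y)^2\le7\,\mathbb E|Y-1|=7\,\mathrm{MAE}_{p,1}/\rho. \tag{12}$$

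Given $y>0$, define $r$ by $\lambda v(r)=2y$. If $Y<y$, then at least half of $B(o,r)$ lies within distance $r$ of $X_p$. In that case $\sum_{z\in X_p}\phi_r(o,z)\ge1/2$. This sum has mean $2y$ and variance $2y\,\omega(r)$. The inequalities of Markov and Chebyshev give
$$\mathbb P(Y<y)\le4y,\qquad\text{and}\qquad\mathbb P(Y<y)\le32y\,\omega(r)\ \text{ if }y\le\tfrac18. \tag{13}$$

The process $X_p^2$ is a $p$-thinning of $X_p^1$ together with an independent Poisson process of intensity $(1-p)\lambda$. Let $\Phi$ be a square integrable functional whose $j$th Wiener–Itô component has variance $w_j$. Mehler's formula (Last et al. 2016) gives $\operatorname{Cov}(\Phi(X_p^1),\Phi(X_p^2))=\sum_{j\ge1}p^jw_j$. Hence
$$\operatorname{Var}\Big(\frac1m\sum_{i=1}^m\Phi(X_p^i)\Big)=\sum_{j\ge1}w_j\Big(\frac1m+\frac{m-1}mp^j\Big)\le s\operatorname{Var}\Phi(X_p). \tag{14}$$

**(i)** Let $Z=\widehat\rho_{p,1}/\rho$. By (5) and (13),
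$$\mathbb E[Z;Z>1/s]=\mathbb P(Y<s)\le4s,\qquad\mathbb E[Z^2;Z\le1/s]\le\mathbb E\min(1/Y,1/s)\le1+4\log(1/s).$$
Apply (14) to $Z\mathbf 1\{Z\le1/s\}$. The remaining part, after centring, contributes at most $8s$.

**(ii)** Suppose that $\omega(r)\to0$. Here $\eta(r)=(\rho v(r))^{-1/2}$. In Lemma 1, let $p\to0$, then $l\to\infty$, then $t\to\infty$.

For the converse, choose $r$ with $\lambda v(r)=1$. Let $f(x,z)=|\{u:d(u,z)<d(u,x)<r\}|$. Then
$$\operatorname{Var}Y=\lambda^2\iint e^{-\lambda|B_u|-\lambda|B_w|}\big(e^{\lambda|B_u\cap B_w|}-1\big)\,du\,dw\ge e^{-2}\lambda^3\int f(o,z)^2dz .$$
For $z\neq o$ we have $f(o,z)+f(z,o)=v(r)\phi_r(o,z)$. By mass transport, the two terms have the same $L^2$ norm. Therefore $\operatorname{Var}Y\ge\omega(r)/(4e^2)$. By (12), $\mathrm{MAE}_{p,1}\to0$ forces $\omega(r)\to0$.

It remains to pass from $m$ thinnings to one. Let $Z_1,Z_2,\dots$ be the exchangeable estimates from successive thinnings. Replacing $Z_1$ by $Z_{m+1}$ in the average shows that $\mathbb E|Z_1-Z_2|\le2m\,\mathrm{MAE}_{p,m}$. Also $\mathbb E|Z_1-\widehat\rho_{p,m}|\le\mathbb E|Z_1-Z_2|$. Hence $\mathrm{MAE}_{p,1}\le(2m+1)\mathrm{MAE}_{p,m}$.

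**(iii)** The bound on $\operatorname{Var}Y$ follows from (12) and Theorem 1(c). Next,
$$\mathbb E[1/Y]-1=\mathbb E\frac{(Y-1)^2}Y\le8\operatorname{Var}Y+8\,\mathbb P(Y<\tfrac18)+\int_0^{1/8}\mathbb P(Y<y)\frac{dy}{y^2}. \tag{15}$$
By Theorem 1(b), (1) and (3), the volume grows exponentially, and there is $\gamma\in(0,1]$ with $r^3\omega(r)\le Cv(r)^{-\gamma}$ for $r\ge1$. We take $\lambda$ small and treat three ranges of $y$.

*The range $\lambda^{9/10}\le y\le1/8$.* Here (13) gives $\mathbb P(Y<y)\le Cy\lambda^{\gamma/10}$.

*The range $\lambda^{11/10}\le y\le\lambda^{9/10}$.* Choose $r$ with $v(r)=\lambda^{-1/5}$, so that $r\le C\log(1/\lambda)$. By (1), the probability that $B(o,2r)$ contains two or more points of $X_p$ is at most $C\lambda^{6/5}\le Cy\lambda^{1/10}$. If it contains none, then $Y\ge\lambda^{4/5}>y$.

Suppose that it contains exactly one point $z$, and that $Y<y$. Put $f_x=(r-d(\cdot,x))_+$. The functions $f_o$ and $f_z$ have the same integral, which is at least $cv(r)$. Also $f_o>f_z$ only inside the cell of $o$. Hence
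$$\|f_o-f_z\|_1<2ry/\lambda=\epsilon\|f_o\|_1,\qquad\text{where }\ \epsilon\le\frac{Cry}{\lambda v(r)}\le1 .$$

Let $\Omega_\epsilon=\{g\in G:\|f_{go}-f_o\|_1<\epsilon\|f_o\|_1\}$. These sets are open, and the $j$-fold product satisfies $\Omega_\epsilon^{\,j}\subset\Omega_{j\epsilon}$. In a connected non-compact unimodular group, non-empty open sets satisfy $|AB|\ge|A|+|B|$ (Kemperman 1964). Taking $j=\lfloor1/\epsilon\rfloor$ gives $|\Omega_\epsilon|\le2\epsilon|\Omega_1|$.

For $g\in\Omega_1$ we have $\int\min(f_o,f_{go})\ge\frac12\|f_o\|_1$, so $\phi_r(o,go)\ge c/r$. Thus $|\Omega_1|\le Cr^2v(r)\omega(r)$. The one-point case therefore has probability at most $\lambda|\Omega_\epsilon|\le Cyr^3\omega(r)$. Altogether, $\mathbb P(Y<y)\le Cy\lambda^{\gamma/10}$ in this range too.

*The range $y\le\lambda^{11/10}$.* Let $r$ be small, and suppose that $B(o,2r)$ contains at most one point $z$ of $X_p$. Squared distance is convex along geodesics in small balls. So the cell of $o$ contains every $u\in B(o,r)$ whose direction from $o$ makes an obtuse angle with that of $z$. Its volume is then at least $cv(2r)$. Choosing $r$ with $c\lambda v(2r)=y$ gives
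$$\mathbb P(Y<y)\le(\lambda v(2r))^2\le Cy^2. \tag{16}$$

The last two terms of (15) are therefore at most $C\lambda^{\gamma/10}\log(1/\lambda)$. By (6), this proves (iii). ∎

### A.5 Proof of Proposition 1

In $\mathbb R^d$ the argument for (16) applies at every radius, so $\mathbb E[1/Y]<\infty$. The variable $Y$ is not constant, since $\operatorname{Var}Y\ge\omega(r)/(4e^2)>0$. By (6), $\widehat\rho_{p,1}/\rho$ has finite positive variance. By scaling, the variances $w_j$ of its Wiener–Itô components do not depend on $p\rho$. The formula now follows from (14).

For the shifted lattice, every cell of the unthinned pattern has volume one, so $\widehat\rho_{1,m}=1$. For $p<1$, there is a positive probability that all $m$ thinnings keep the point nearest to $o$ and its $2d$ lattice neighbours. On that event $\widehat\rho_{p,m}=1/p$, whereas its mean is one. ∎
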